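# The Price of Retrieval: Tight Bounds for Scenario Mixtures in Context-Aware Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InstructMPC framework turns language into a disturbance forecast by averaging historical scenarios. We determine what this restriction costs. Consider a known stabilizable linear quadratic plant with bounded disturbances and input rank $r\ge2$, run for $T$ steps with a prediction horizon $k$ between order $\log T$ and $\sqrt T$. Forecasts may mix all recorded trajectories and a fixed number of admissible preloaded ones. Even with clairvoyant mixture weights, the worst-case excess cost is $\Theta(k)$ for $r\le3$ and $\Theta(k(T/k)^{(r-3)/(r+1)})$ for $r\ge4$. A causal projection converts any forecaster into a mixture at no more than this price. Hence, for logarithmic $k$, scenario mixtures can guarantee $O(\sqrt{T\log T})$ regret against general affine predictors of fixed dimension exactly when $r\le7$. For i.i.d. episodes we also find the tight rates, and the threshold becomes $r\le9$. Finally, for $r\ge4$, a small total negative weight $\nu$ caps the worst-case price at order $k\nu^{-(r-3)/2}$, and this trade-off is tight.

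## I. Introduction

Model Predictive Control (MPC) acts on a forecast, and useful information about the future often arrives as text. InstructMPC, due to Wu, Ai and Li [1], connects the two through a Language-to-Distribution (L2D) module. A language model assigns probabilities to scenarios, each scenario is given a trajectory from historical data, and MPC receives the weighted average. For predictors affine in their parameters, [1] proves $O(\sqrt{T\log T})$ regret.

An average of historical trajectories cannot leave their convex hull. Suppose that a campus has one battery per building, and its operator announces an unprecedented pattern of demand. The language model may understand the announcement perfectly and still be unable to express it. Recording the event enlarges the hull, so one may hope that such losses soon disappear. This leads us to ask: “*How much must a controller lose if it can only mix the past?*”

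*a) Regret of context-aware MPC:* The bound in [1] compares the controller with the best parameter of its own model. LiFT-MPC [2] combines historical correction trajectories and uses the same kind of benchmark. Any cost of relying on history is then absorbed by the benchmark. Without the mixture restriction, Foster and Simchowitz [3] obtain $O(\log^3T)$ regret against linear feedback by reducing control to delayed exp-concave optimization. Qiu, Esposito and Zhang [4] give refined bounds for the latter problem. We show that from four independent inputs onward, the mixture restriction costs polynomially more than learning does.

*b) Growth of convex hulls:* Dudley [5] and Bronshteyn and Ivanov [6] approximate a convex body by probing it from outside, a device that we borrow. Hausdorff increments of bounded nested convex sets need not be summable [7], [8]. Our hard instances use concentric layers and separated caps, as those examples do. For i.i.d. points, Brunel [9] bounds the Hausdorff error of the hull when every cap has enough mass. Réveillard et al. [10] count arrivals outside the current hull for bounded densities on polytopes. We need cumulative squared distances, with no density or cap condition.

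We make three contributions.

1. **Worst-Case Price:** Theorem IV.1 gives the order of the price of retrieval for every plant satisfying our assumptions, jointly in $T$, $k$ and a small negative weight $\nu$.
2. **Stochastic Price:** Theorem IV.2 does the same for i.i.d. episodes and nonnegative weights. It has four regimes, including $k\sqrt{\log T}$ at $r=4$.
3. **Limits of L2D:** Corollary IV.1 turns these results into regret bounds. Against general affine predictors, the rate $\sqrt{T\log T}$ is improvable by mixtures for $r\le6$, optimal for $r=7$, and unattainable for $r\ge8$.

These results do not contradict [1]. If the benchmark is itself a scenario mixture, our lower bounds measure how far that benchmark is from optimal. They concern mixtures of admissible disturbance trajectories, and they treat the number of preloaded scenarios as a constant.

## II. Preliminaries and Problem Formulation

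Let $[T]=\{0,\dots,T-1\}$. The plant and its cost are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J=\sum_{t\in[T]}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T .$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $w_t\in\mathcal W=\{w:\|w\|\le W\}$ with $W>0$. The matrix $P$ is the stabilizing solution of the discrete algebraic Riccati equation. We write $J^\star$ for the least cost achievable when all disturbances are known in advance.

**Assumption 1.** The plant is known, $(A,B)$ is stabilizable, $Q,R\succ0$, and $r:=\operatorname{rank}B\ge2$.

Put $\Sigma=R+B^\top PB$, $H=B\Sigma^{-1}B^\top$ and $F=A-HPA$. Then $P\succ0$ and $F$ is stable. Fix $\rho\in(0,1)$ with $\|F^j\|=O(\rho^j)$. Factor $H=E^\top E$, where $E\in\mathbb R^{r\times n}$ has full row rank.

**Assumption 2.** The prediction horizon satisfies $\log_{1/\rho}T\le k\le\sqrt T$.

The lower end of this range is the horizon recommended in [1].

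### A. Model Predictive Control

At time $t$, MPC receives a forecast $\hat v_t=(\hat v_t^{(0)},\dots,\hat v_t^{(k-1)})$ of the window $v_t=(w_t,\dots,w_{t+k-1})$, where $w_\tau=0$ for $\tau\ge T$. It optimizes the next $k_t=\min\{k,T-t\}$ steps with terminal weight $P$ and applies the first input.

Define the costate by $p_T=0$ and $p_t=Pw_t+F^\top p_{t+1}$, and set

$$y_t=Ep_t,\qquad M_tv=E\sum_{j<k_t}(F^\top)^jPv^{(j)} .$$

**Lemma 1** ([11, Theorem 3.2], [12, Lemma 13]). *The MPC input is*

$$u_t=-\Sigma^{-1}B^\top\Big(PAx_t+\sum_{j<k_t}(F^\top)^jP\hat v_t^{(j)}\Big),$$

*and its cost satisfies*

$$J(\hat v)-J^\star=\sum_{t\in[T]}\|y_t-M_t\hat v_t\|^2. \tag{1}$$

Write $M=M_0$, $z_t=Mv_t$ and $Y=W\sum_{j\ge0}\|E(F^\top)^jP\|$. Then $\|y_t\|\le Y$, and $\|M_tv\|\le Y$ for $v\in\mathcal W^k$. By Assumption 2,

$$M_t=M\quad\text{and}\quad\|y_t-z_t\|=O(\rho^k)=O(1/T)\qquad(t\le T-k). \tag{2}$$

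### B. Contextual MPC with Retrieval

The way scenario trajectories are built from data is left open in [1], so we allow a broad class. The controller starts with any library $\mathcal L\subset\mathcal W^k$ that contains $0$ and has at most $S$ elements. The library may be designed for the plant, $T$ and $k$. The controller also records every completed window, so the mixtures available at time $t$ form the set

$$\mathcal V_t=\operatorname{conv}\big(\mathcal L\cup\{v_s:0\le s\le t-k\}\big).$$

This covers selected examples, cluster centroids, kernel averages and softmax weights.

For a convex set $X$ and $\nu\in[0,1]$, let $X^\nu=X+\nu(X-X)$. Then $\mathcal V_t^\nu$ consists of the combinations whose weights sum to one and whose negative weights have total magnitude at most $\nu$. L2D corresponds to $\nu=0$. For $\nu>0$, forecast entries can have norm up to $(1+2\nu)W$.

**Definition 1.** A *$\nu$-retrieval controller* is MPC with $\hat v_t\in\mathcal V_t^\nu$ for all $t$. The *price of retrieval* is

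$$\Delta_\nu(w)=\sum_{t\in[T]}\operatorname{dist}(y_t,M_t\mathcal V_t^\nu)^2 .$$

By (1), $\Delta_\nu(w)$ is exactly the excess cost of the best clairvoyant $\nu$-retrieval controller.

To define regret, let a context $c_t$ arrive before each decision, and let $J(\theta)$ be the cost of MPC with forecasts $g_\theta(c_t)$. As in [1], the regret is $J-\min_{\theta\in\Theta}J(\theta)$.

**Assumption 3.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and $g_\theta(c)\in\mathcal W^k$ is affine in $\theta$.

Constants in upper bounds depend only on $(A,B,Q,R,W,\rho)$. Constants in lower bounds, and the thresholds $T_0$ and $\nu_0$ below, may also depend on $S$.

## III. HullMPC

The clairvoyant price can be matched causally. We take any base forecast and replace it by the mixture whose image under $M_t$ is closest.

> **Algorithm 1: HullMPC**
>
> For $t=0,\dots,T-1$:
>
> 1. Obtain a base forecast $\tilde v_t$ from the context $c_t$.
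> 2. Choose $\hat v_t\in\arg\min_{v\in\mathcal V_t^\nu}\|M_t(v-\tilde v_t)\|^2$.
> 3. Apply the MPC input for $\hat v_t$.
> 4. Observe $w_t$, record the newly completed window if there is one, and update the base forecaster.

Step 2 is a convex quadratic program in the weights.

**Lemma 2.** *For all disturbances and base forecasts, HullMPC satisfies $J(\hat v)\le J(\tilde v)+\Delta_\nu(w)$.*

*Proof.* Fix $t$ and put $\tilde y=M_t\tilde v_t$. Let $\hat y$ and $y'$ be the projections of $\tilde y$ and $y_t$ onto $M_t\mathcal V_t^\nu$, and let $\zeta=\tilde y-\hat y$. Since $\langle y'-\hat y,\zeta\rangle\le0$,

$$
\begin{aligned}
\|y_t-\hat y\|^2-\|y_t-\tilde y\|^2&=2\langle y_t-\hat y,\zeta\rangle-\|\zeta\|^2\\
&\le2\langle y_t-y',\zeta\rangle-\|\zeta\|^2\le\|y_t-y'\|^2 .
\end{aligned}
$$

Sum over $t$ and use (1). ∎

## IV. Theoretical Guarantees

**Theorem IV.1.** *Under Assumptions 1 and 2, there are $T_0$ and $\nu_0>0$ such that, for all $T\ge T_0$, all $\nu\in[0,\nu_0]$ and every library $\mathcal L$ as above,*

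$$
\sup_{w\in\mathcal W^T}\Delta_\nu(w)=
\begin{cases}
\Theta(k), & r\le3,\\[3pt]
\Theta\Big(k\min\big\{(T/k)^{\frac{r-3}{r+1}},\ \nu^{-\frac{r-3}{2}}\big\}\Big), & r\ge4.
\end{cases}
$$

*The second entry of the minimum is $+\infty$ when $\nu=0$. The upper bounds hold for all $\nu\in[0,1]$.*

The energy experiment in [1] samples whole days of weather. Accordingly, we say that $w$ has *i.i.d. episodes* with law $\mu$ if it consists of the first $T$ entries of a sequence of independent blocks with law $\mu$ on $\mathcal W^k$. This includes i.i.d. disturbances.

**Theorem IV.2.** *Under Assumptions 1 and 2, for all $T\ge T_0$ and every library $\mathcal L$ as above,*

$$
\sup_\mu\mathbb E\,\Delta_0(w)=
\begin{cases}
\Theta(k), & r\le3,\\
\Theta(k\sqrt{\log T}), & r=4,\\
\Theta(k\log T), & r=5,\\
\Theta\big(k(T/k)^{\frac{r-5}{r-1}}\big), & r\ge6.
\end{cases}
$$

*The supremum is over all episode laws, which may depend on $T$.*

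The table lists the order of the price divided by $k$, for $\nu=0$ and $N\asymp T/k$.

| $r$ | 2, 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Worst case | $1$ | $N^{1/5}$ | $N^{1/3}$ | $N^{3/7}$ | $N^{1/2}$ | $N^{5/9}$ | $N^{3/5}$ |
| I.i.d. episodes | $1$ | $\sqrt{\log N}$ | $\log N$ | $N^{1/5}$ | $N^{1/3}$ | $N^{3/7}$ | $N^{1/2}$ |

We prove the upper bounds here and the lower bounds in Section V. Let $\mathbb B$ be the closed unit ball of $\mathbb R^r$. The following lemma is proved in Appendix A.

**Lemma 3.** *For each $r\ge2$ there is a constant $\kappa$ with the following properties.*

*(i) If $X_0\subset X_1\subset\dots\subset\mathbb B$ are nonempty compact convex sets and $a_i\in X_i$, then*

$$\sum_{i\ge1}\operatorname{dist}(a_i,X_{i-1})^{\frac{r+1}2}\le\kappa .$$

*(ii) For any finite sequence $(a_i)$ in $\mathbb B$,*

$$\sum_i\operatorname{dist}\big(a_i,\operatorname{conv}(\{0\}\cup\{a_j:j\ne i\})\big)^{\frac{r-1}2}\le\kappa .$$

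*(iii) If $r\ge4$, $0<\nu\le1$, $a_i\in\mathbb B$ and $X_i=\operatorname{conv}\{0,a_1,\dots,a_i\}$, then*

$$\sum_{i\ge1}\operatorname{dist}(a_i,X_{i-1}^\nu)^2\le\kappa\,\nu^{-\frac{r-3}2}.$$

*Proof of the upper bounds.* Each term of $\Delta_\nu$ is at most $Y^2$, because $0\in\mathcal V_t$. The times $t>T-k$ therefore contribute $O(k)$.

Split the other times into residue classes modulo $2k$. A class $t_1<t_2<\cdots$ has at most $T/k$ elements. For this class, put

$$a_i=z_{t_i}/Y,\qquad X_i=\operatorname{conv}\{0,a_1,\dots,a_i\},\qquad\varepsilon_i=\operatorname{dist}(a_i,X_{i-1})\le1 .$$

All earlier windows of the class are recorded by time $t_i$, so $M\mathcal V_{t_i}^\nu\supset YX_{i-1}^\nu$. By (2),

$$\Delta_\nu(w)\le O(k)+2Y^2\sum_{\text{classes}}\ \sum_i\operatorname{dist}(a_i,X_{i-1}^\nu)^2. \tag{3}$$

Each inner sum is at most $\sum_i\varepsilon_i^2$. For $r\le3$, this is at most $\kappa$ by Lemma 3(i). For $r\ge4$, Lemma 3(i) and Hölder's inequality give

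$$\sum_i\varepsilon_i^2\le\kappa^{\frac4{r+1}}(T/k)^{\frac{r-3}{r+1}} .$$

Together with Lemma 3(iii), this proves the upper bounds of Theorem IV.1.

Now suppose that the episodes are i.i.d. The windows of one class are the same function of disjoint pairs of episodes, so the $a_i$ are i.i.d. We use the leave-one-out symmetry behind Efron's identity [13]. When Lemma 3(ii) is applied to $a_1,\dots,a_i$, all $i$ distances have the law of $\varepsilon_i$. Hence

$$\mathbb E\,\varepsilon_i^{\frac{r-1}2}\le\kappa/i. \tag{4}$$

For $r\ge5$, Jensen's inequality gives $\mathbb E\,\varepsilon_i^2\le(\kappa/i)^{4/(r-1)}$, and summing over $i\le T/k$ gives the stated rates. For $r=4$, the Cauchy–Schwarz inequality combines (4) with Lemma 3(i):

$$\mathbb E\sum_i\varepsilon_i^2\le\Big(\mathbb E\sum_i\varepsilon_i^{3/2}\Big)^{1/2}\Big(\mathbb E\sum_i\varepsilon_i^{5/2}\Big)^{1/2}=O(\sqrt{\log T}).$$

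The case $r\le3$ follows from the worst-case bound. Substituting in (3) completes the proof. ∎

The price controls the regret up to a polylogarithmic term. The proof of the next statement is in Appendix C.

**Corollary IV.1.** *Let Assumption 1 hold, let $k=\lceil\log_{1/\rho}T\rceil$, and let $T$ be sufficiently large.*

*(a) For every class satisfying Assumption 3, HullMPC with a suitable causal base forecaster has regret at most $\Delta_\nu(w)+O(d\log^2T)$ on every sequence.*

*(b) For the class $g_\theta(c)=\theta c$ with $\theta\in[0,1]$, and the truthful contexts $c_t=v_t$, every $\nu$-retrieval controller has regret at least $\Delta_\nu(w)-O(1/T)$.*

*Consequently, for $r\ge4$ and fixed $d$ and $S$, the minimax regret of $0$-retrieval controllers, taken over the worst such class, is*

$$\Theta\Big(T^{\frac{r-3}{r+1}}(\log T)^{\frac4{r+1}}\Big).$$

At $r=7$ this is $\Theta(\sqrt{T\log T})$. For $r\ge8$, no language model or fine-tuning rule attains that rate through probability weights on $\mathcal V_t$. By Theorem IV.2, the same obstruction appears for i.i.d. episodes exactly when $r\ge10$.

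Theorem IV.1 also says how much extrapolation is needed. For $r\ge8$, a negative weight of order $(\log T/T)^{1/(r-3)}$ is necessary and sufficient for worst-case regret $O(\sqrt{T\log T})$. Any fixed $\nu>0$ gives regret $O(d\log^2T)$ for every $r$, with a constant depending on $\nu$.

## V. Hard Instances

The lower bounds must overcome two difficulties. The preloaded library may already cover most reachable values of $y_t$. Moreover, every shift of a disturbance pattern enters the record. We first build a short pulse whose peak lies beyond both.

### A. Encoding Points in Disturbances

**Lemma 4.** *There are $\gamma>0$ and an integer $\ell$, depending only on the plant, $W$ and $S$, with the following property. For every $k$ and $\mathcal L$, there are a unit vector $e\in\mathbb R^r$, vectors $\bar p_0,\dots,\bar p_\ell$ and an index $0<j^\star<\ell$ such that:*

*(a) $\bar p_0=\bar p_\ell=0$, and $\|E\bar p_j\|\le Y$ for all $j$;*

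*(b) $\|P^{-1}(\bar p_j-F^\top\bar p_{j+1})\|\le W-\gamma$ for $0\le j<\ell$;*

*(c) $\bar y:=E\bar p_{j^\star}$ satisfies $\langle e,\bar y-z\rangle\ge\gamma$ for all $z\in\mathcal Z:=M\mathcal L\cup\{E\bar p_j:j\ne j^\star\}$.*

The proof is in Appendix B. Let $E^\dagger$ be a right inverse of $E$, and set

$$\sigma=\gamma/\max\{\|P^{-1}E^\dagger\|,\ \|P^{-1}F^\top E^\dagger\|\}.$$

For $a\in\mathbb B$, replace $\bar p_{j^\star}$ by $\bar p_{j^\star}+\sigma E^\dagger a$. The resulting $\ell$ disturbances $P^{-1}(\bar p_j-F^\top\bar p_{j+1})$ lie in $\mathcal W$. We call them the *pulse with payload $a$*. An *episode with payload $a$* consists of $\lfloor k/\ell\rfloor$ copies of this pulse, padded with zeros to length $k$. For large $T$, Assumption 2 gives $k\ge\ell$.

Concatenate episodes with payloads $a_1,a_2,\dots$. Let $p_t^\circ$ be the concatenation of the modified vectors $\bar p_j$, with zeros during padding. These vectors are bounded. They satisfy the costate recursion, because each pulse starts and ends at zero. Thus, for $t\le T-k$,

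$$y_t=E\big(p_t^\circ-(F^\top)^{T-t}p_T^\circ\big),\qquad z_t=E\big(p_t^\circ-(F^\top)^kp_{t+k}^\circ\big). \tag{5}$$

Both are within $O(1/T)$ of $Ep_t^\circ$. At the $\lfloor k/\ell\rfloor$ peak times of episode $i$, we have $Ep_t^\circ=\bar y+\sigma a_i$. At all other times, $Ep_t^\circ\in\mathcal Z$. We count only the first $N=\lfloor T/k\rfloor-1$ episodes, to which (5) applies.

**Choice of payloads.** Let $U$ be the cap of unit vectors within distance $\gamma/(2Y)$ of $e$. By Lemma 4,

$$\langle u,z\rangle\le\langle u,\bar y\rangle\qquad(u\in U,\ z\in\mathcal Z). \tag{6}$$

For an integer $q\ge1$, put $\varepsilon=1/(2q)$. Let $U_q\subset U$ be a maximal set with pairwise distances at least $2\sqrt\varepsilon$. Comparing surface areas gives $|U_q|=\Theta(q^{(r-1)/2})$. For $1\le j\le q$, *shell $j$* is the set

$$\{(\tfrac12+j\varepsilon)u:u\in U_q\}\subset\mathbb B .$$

Every payload will be a shell point or zero. If $a$ is a shell point with direction $u$, say that $a'$ *blocks* $a$ when $\langle u,a-a'\rangle<\varepsilon$. Each shell point blocks itself, and zero blocks nothing.

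If $a$ lies in shell $j$, and $a'$ lies in shell $j+s$ with direction $u'$, then

$$\langle u,a-a'\rangle=\tfrac12\|a'\|\,\|u-u'\|^2-s\varepsilon\ge\tfrac14\|u-u'\|^2-s\varepsilon .$$

Blocking therefore requires

$$\|u-u'\|^2<4(s+1)\varepsilon. \tag{7}$$

In particular, it requires $s\ge0$, and for $s=0$ it requires $a'=a$.

**Cost of a novel episode.** Call episode $i\le N$ *novel* if its payload is a shell point that no earlier payload blocks. Let $u$ be the direction of that payload, and let $t$ be a peak time of the episode. Every window recorded by time $t$ starts in an earlier episode. By (5) and (6),

$$\langle u,y_t-z\rangle\ge\sigma\varepsilon-O(1/T)\qquad(z\in M\mathcal V_t).$$

Passing to $M\mathcal V_t^\nu$ reduces this margin by at most $2Y\nu$. Suppose that

$$q\le T^{2/5}\qquad\text{and}\qquad q\nu\le\sigma/(16Y). \tag{8}$$

For large $T$, the margin is then at least $\sigma\varepsilon/2$. Summing over peak times gives

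$$\Delta_\nu(w)\ge\Omega(k/q^2)\cdot\#\{\text{novel episodes}\}. \tag{9}$$

### B. Instance 1: Expanding Shells

*Proof of the lower bounds in Theorem IV.1.* Use all points of shell $1$ as payloads, then all points of shell $2$, and so on. After shell $q$, use payload zero. If $q|U_q|\le N$, then (7) shows that each shell point produces a novel episode. Under (8), inequality (9) gives

$$\Delta_\nu(w)=\Omega\big(kq^{\frac{r-3}2}\big).$$

For $r\le3$, take $q=1$. For $r\ge4$, take

$$q=\big\lfloor c\min\{N^{2/(r+1)},\,1/\nu\}\big\rfloor ,$$

with the constant $c>0$ small enough to ensure (8) and $q|U_q|\le N$. In both cases the choice is valid, with $q\ge1$, once $T_0$ is large and $\nu_0$ is small. Substitution gives the claimed bounds. ∎

### C. Instance 2: Independent Episodes

*Proof of the lower bounds in Theorem IV.2.* Choose integers $1\le q'\le q$ with $2^{q'}|U_q|\le N$. Draw the payloads independently, giving each point of shell $j\le q'$ probability $\pi_j=2^{-j}/|U_q|$. Put the remaining mass at zero. The resulting episodes are i.i.d.

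Fix a point $a$ of shell $j\le q'$. Open balls of radius $\sqrt\varepsilon$ around the points of $U_q$ are disjoint. By (7) and a volume comparison, at most $(1+2\sqrt{s+1})^r$ points of shell $j+s$ block $a$. The total probability $\pi$ of the blockers of $a$ thus satisfies

$$\pi_j\le\pi\le\beta\pi_j,\qquad\beta:=\sum_{s\ge0}2^{-s}(1+2\sqrt{s+1})^r<\infty .$$

The point $a$ produces a novel episode if the first of its blockers to be drawn is $a$ itself, and this draw is among the first $N$. Since $N\pi_j\ge1$, this event has probability

$$\frac{\pi_j}{\pi}\big(1-(1-\pi)^N\big)\ge\frac1{2\beta}.$$

Summing over $a$ and using (9), we obtain under (8)

$$\mathbb E\,\Delta_0(w)=\Omega\big(k\,q'q^{\frac{r-5}2}\big).$$

It remains to choose the parameters.

- For $r\le3$, take $q=q'=1$.
- For $r=4$ and $r=5$, take $q=q'=\lfloor\frac12\log_2N\rfloor$.
- For $r\ge6$, take $q'=1$ and $q=\lfloor cN^{2/(r-1)}\rfloor$ with $c>0$ small.

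For large $T$, each choice satisfies (8) and $2^{q'}|U_q|\le N$. Since $\log N=\Theta(\log T)$, the four bounds follow. ∎

## VI. Conclusion

For linear quadratic plants, the growth rate of the cost of mixing historical scenarios is set by the input rank. With a logarithmic prediction horizon, the worst-case price is logarithmic up to rank three and polynomial from rank four. Any fixed allowance of negative weight makes it logarithmic again.

Admissibility of the scenarios is essential to the lower bounds. Sufficiently large fictitious trajectories outside $\mathcal W^k$ would remove the price, although the weights would then no longer describe possible events. We have not optimized the dependence on $r$ or $S$. For $r\le3$, we determine the order of the price but not that of the minimax regret, because the learning term in Corollary IV.1 is larger.

## Appendix A: Proof of Lemma 3

Let $\omega$ be the volume of the unit ball in $\mathbb R^{r-1}$. Take a nonempty compact convex set $X\subset\mathbb B$ and a point $a\in\mathbb B$ at distance $\varepsilon\in(0,2]$ from it. Let $b$ be the projection of $a$ onto $X$, and put $u=(a-b)/\varepsilon$. The cylinder

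$$Z=\{b+su+v:\ 2\le s\le3,\ v\perp u,\ \|v\|^2\le\varepsilon\}$$

lies in $5\mathbb B$ and has volume $\omega\varepsilon^{(r-1)/2}$.

The set $X$ lies in the halfspace $\langle u,\cdot-b\rangle\le0$. Hence a point $x=b+su+v$ of $Z$ has $\operatorname{dist}(x,X)\ge s$, and

$$\|x-a\|^2\le(s-\varepsilon)^2+\varepsilon\le s^2-\varepsilon\le\operatorname{dist}(x,X)^2-\varepsilon. \tag{10}$$

**Part (i).** Define $\Phi(X)=\int_{5\mathbb B}\operatorname{dist}(x,X)^2\,dx$, which lies between $0$ and $36\operatorname{vol}(5\mathbb B)$. Enlarging $X$ does not increase the integrand anywhere. By (10),

$$\Phi(X_{i-1})-\Phi(X_i)\ge\omega\operatorname{dist}(a_i,X_{i-1})^{\frac{r+1}2}.$$

Summing over $i$ proves (i).

**Part (ii).** For each nonzero term, form the cylinder $Z_i$ from $a_i$ and the hull of zero and the other points. By (10), every point of $Z_i$ is strictly closer to $a_i$ than to any $a_j$ with $j\ne i$. The cylinders are therefore disjoint, and their volumes sum to at most $\operatorname{vol}(5\mathbb B)$. This proves (ii).

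**Part (iii).** We use affine normalization and doubling phases, as in the construction of geometric coresets [14], [15]. Constants here depend only on $r$.

Put $d_i=\operatorname{dist}(a_i,X_{i-1}^\nu)$, so that $d_i\le\operatorname{dist}(a_i,X_{i-1})$. By (i), the indices with $d_i>2\nu$ contribute $O(\nu^{-(r-3)/2})$ to $\sum_i d_i^2$. We claim that for each integer $j\ge1$,

$$\#\{i:d_i>2\nu\,2^{-j}\}=O\big(j\,\nu^{-\frac{r+1}2}\big). \tag{11}$$

Given (11), the remaining indices contribute at most

$$\sum_{j\ge1}(4\nu\,2^{-j})^2\,O\big(j\,\nu^{-\frac{r+1}2}\big)=O\big(\nu^{-\frac{r-3}2}\big),$$

which proves (iii).

To prove (11), put $s=2^{-j}$ and $D_i=X_i+s\mathbb B$. For a compact convex set $X$, write $h_X(u)=\max_{x\in X}\langle u,x\rangle$ and $\operatorname{wd}_X(u)=h_X(u)+h_X(-u)$. If $d_i>2\nu s$, separation gives a unit vector $u$ with

$$\langle u,a_i\rangle>h_{X_{i-1}}(u)+\nu\operatorname{wd}_{X_{i-1}}(u)+2\nu s .$$

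Adding $s$ to both sides yields

$$h_{D_i}(u)>h_{D_{i-1}}(u)+\nu\operatorname{wd}_{D_{i-1}}(u). \tag{12}$$

The existence of a direction satisfying (12) is preserved by invertible affine maps.

Group the indices by the value of $\lfloor\log_2\operatorname{vol}D_i\rfloor$. Since $s\mathbb B\subset D_i\subset2\mathbb B$, there are $O(j)$ groups, each consisting of consecutive indices. We may assume that the sequence is finite.

Fix one group. By John's theorem [16], an invertible affine map places its last body between $r^{-1}\mathbb B$ and $\mathbb B$. After this map, every body of the group lies in $\mathbb B$ and has volume at least $\frac12\operatorname{vol}(r^{-1}\mathbb B)$. Its width in every unit direction is therefore at least

$$c_r:=\operatorname{vol}(r^{-1}\mathbb B)/(2\omega).$$

If $i-1$ and $i$ both belong to the group and (12) holds, the image of $D_i$ contains a point at distance at least $c_r\nu$ from the image of $D_{i-1}$. By (i), this happens $O(\nu^{-(r+1)/2})$ times. Adding one for the first index of each group proves (11). ∎

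## Appendix B: Proof of Lemma 4

For $e\in\mathbb R^r$, define

$$\alpha_j(e)=W\|PF^jE^\top e\|,\qquad h(e)=\sum_{j\ge0}\alpha_j(e).$$

The number $\alpha_j(e)$ is the maximum of $\langle e,E(F^\top)^jPw\rangle$ over $w\in\mathcal W$. Hence $\langle e,Mv\rangle\le h(e)$ for all $v\in\mathcal W^k$.

**A direction missed by the library.** Since $r\ge2$, we can fix distinct unit vectors $e_0,\dots,e_S$. The matrix $PE^\top$ is injective, so the triangle inequality for $\alpha_0$ is strict on each pair. Choose $\delta>0$ such that, for all $i\ne i'$,

$$\alpha_0(e_i)\ge4\delta,\qquad\alpha_0(e_i+e_{i'})\le\alpha_0(e_i)+\alpha_0(e_{i'})-8\delta .$$

All the $\alpha_j$ are subadditive, so $h(e_i+e_{i'})\le h(e_i)+h(e_{i'})-8\delta$. A point $z\in M\mathcal L$ can therefore satisfy $\langle e_i,z\rangle>h(e_i)-4\delta$ for at most one index $i$. Since $|\mathcal L|\le S$, some $e\in\{e_0,\dots,e_S\}$ satisfies

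$$\langle e,z\rangle\le h(e)-4\delta\qquad(z\in M\mathcal L). \tag{13}$$

Fix this $e$, and abbreviate $\alpha_j=\alpha_j(e)$ and $h=h(e)$.

**A pulse with one peak.** Let $b$ be the least nonnegative integer with $\sum_{j\ge b}\alpha_j\le\delta$. Then $b\ge1$ and $\alpha_{b-1}>0$, so $F^jE^\top e\ne0$ for $0\le j<b$. Put $\lambda=1-\delta/h\in[3/4,1)$ and

$$\bar w_j=\lambda W\frac{PF^jE^\top e}{\|PF^jE^\top e\|}\qquad(0\le j<b).$$

Set $\bar w_j=0$ for all other integers $j$. The costates $\xi_j=\sum_{i\ge0}(F^\top)^iP\bar w_{j+i}$ satisfy $\|E\xi_j\|\le Y$ and

$$
\begin{aligned}
\langle e,E\xi_0\rangle&=\lambda\sum_{i<b}\alpha_i\ge h-2\delta,\\
\langle e,E\xi_j\rangle&\le\lambda\sum_{i<b-1}\alpha_i=\langle e,E\xi_0\rangle-\lambda\alpha_{b-1}&&(j\ge1),\\
\langle e,E\xi_j\rangle&\le\sum_{i\ge1}\alpha_i\le h-4\delta&&(j\le-1).
\end{aligned}\tag{14}
$$

**Cutting off the costate.** We have $\xi_j=0$ for $j\ge b$, and $\xi_{-j}=(F^\top)^j\xi_0$ for $j\ge0$. Since $F$ is stable, there is $j^\star\ge1$ with $\|P^{-1}(F^\top)^{j^\star}\xi_0\|\le\lambda W$. Take any $\ell\ge j^\star+b$, and define

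$$\bar p_0=0,\qquad\bar p_j=\xi_{j-j^\star}\quad(1\le j\le\ell).$$

Property (a) is immediate. The vector $P^{-1}(\bar p_j-F^\top\bar p_{j+1})$ equals $\bar w_{j-j^\star}$ for $j\ge1$, and it equals $-P^{-1}(F^\top)^{j^\star}\xi_0$ for $j=0$. In both cases its norm is at most $\lambda W$. Together with (13), (14) and $0\in M\mathcal L$, this gives (b) and (c) with

$$\gamma=\min\{(1-\lambda)W,\ 2\delta,\ \lambda\alpha_{b-1}\}.$$

The construction depends on $k$ and $\mathcal L$ only through the choice of $e$ among $S+1$ fixed vectors. Take the smallest $\gamma$ and the largest $j^\star+b$ over these choices. ∎

## Appendix C: Proof of Corollary IV.1

**Part (a).** The base forecaster is the standard delayed exp-concave construction, as in [3]. For $t\le T-k$, let

$$L_t(\theta)=\|z_t-Mg_\theta(c_t)\|^2 .$$

This is the tailored loss of [1], and it is known at time $t+k$. The residual is affine in $\theta$ and has norm at most $2Y$, so $\exp(-L_t/(8Y^2))$ is concave on $\Theta$.

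We use the following result of [17]. If each $\exp(-\alpha L_t)$ is concave on a compact convex subset of $\mathbb R^d$, then Exponentially Weighted Online Optimization has regret at most $\alpha^{-1}d(1+\log(T+1))$ over at most $T$ rounds.

Following [18], run $k$ copies of this algorithm, one for each residue of $t$ modulo $k$. Each copy receives its loss before it acts again. The resulting parameters $\theta_t$ have total regret $O(kd\log T)$ for the losses $L_t$.

Set $\tilde v_t=g_{\theta_t}(c_t)$. By (2), replacing $z_t$ with $y_t$ changes each loss by $O(1/T)$, and the last $k-1$ steps add $O(k)$. Thus (1) gives

$$J(\tilde v)-\min_{\theta\in\Theta}J(\theta)=O(kd\log T).$$

Lemma 2 completes the proof of (a).

**Part (b).** With $\theta=1$, the forecast is the true window. Its term in (1) is $O(T^{-2})$ for $t\le T-k$ and is zero afterwards. Hence $\min_\theta J(\theta)\le J^\star+O(1/T)$. Every $\nu$-retrieval controller, even a randomized or clairvoyant one, has $J\ge J^\star+\Delta_\nu(w)$. This proves (b).

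The minimax rate follows from Theorem IV.1, because for $r\ge4$ and fixed $d$ the worst-case price dominates $d\log^2T$. ∎
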